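# Two Holdings Reveal the Regimes: Inverse Contextual Portfolio Optimization with Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Problem definition:** An investor believes that asset returns and side information jointly follow a Gaussian Mixture (GM) distribution, and she holds a conditional mean-variance portfolio. Her risk aversion may depend on the context in an arbitrary way. We ask whether her beliefs can be recovered from her holdings. **Methodology/results:** With one regime they cannot. With at least two regimes and three risky assets, we show that they almost always can. Among models with no more regimes than hers, the holdings on any set of contexts of positive measure determine the regime probabilities, every regime's conditional mean and covariance matrix, and the risk aversion, up to one scale factor. With at least three regimes, two holdings suffice, however large the market is. They determine the size and the conditional return distribution of the smallest market that explains them, up to scale and a repackaging of the undisclosed assets. One holding does not suffice. **Managerial implications:** In a regime model, changing beliefs can in principle be separated from changing risk appetite, and exact disclosure of two positions can expose a proprietary model.

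**Keywords:** Portfolio optimization, Contextual optimization, Inverse optimization, Identifiability

## 1 Introduction

Contextual portfolio optimization turns a model of the market into a rule that maps side information to holdings. Wang et al. (2022) take the model to be a Gaussian mixture whose components represent market regimes. They show that the optimal holdings solve a Markowitz problem with context-dependent mean and covariance, and they robustify this problem against parameter errors. Yoon et al. (2025) extend the approach to general losses and multistage problems. Both papers go from the mixture to the decision. We ask how much of the mixture can be read back from the decision.

The classical theory suggests that little can. Holdings are proportional to the inverse covariance matrix times the mean, so they confound expected return, risk and risk aversion. Reverse optimization therefore takes the covariance matrix as known and imputes the mean (Sharpe, 1974; Black and Litterman, 1992). Bertsimas et al. (2012) work with the whole set of means and covariances that explain a portfolio. Yu et al. (2023) learn a time-varying risk preference, with return moments supplied by market data. Kubler and Polemarchakis (2017) identify both beliefs and utility over finitely many states, using demand observed as prices and wealth vary. The problem looks harder still when risk aversion moves with the economy, as in Campbell and Cochrane (1999). Then only the composition of the risky fund carries information about beliefs.

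The identifiability theory of mixtures starts from richer data. It recovers the components from the density (Teicher, 1963; Yakowitz and Spragins, 1968) or from the conditional density (Jiang and Tanner, 1999). Nguyen et al. (2024) obtain estimation rates for the model studied here from samples of covariates and responses. We observe no returns and no moments of returns. To our knowledge, the recovery of regimes from portfolio decisions has not been studied.

Our proofs use several classical ideas. Treating exponential sums as polynomials goes back to Ritt (1927). The relations among maximal minors are described by the Hilbert–Burch theorem (Eisenbud, 1995), and the step from two holdings to all holdings is a linkage argument in the sense of Peskine and Szpiro (1974). The conclusion of that step resembles the uniqueness of minimal realizations of linear systems (Kalman, 1963).

Our contributions are as follows:

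1. We prove that the holdings identify the conditional return distribution and an arbitrary risk-aversion function, up to one scalar, among models with no more regimes than the true one. The hypothesis is explicit. It holds for almost every model with at least two regimes and three risky assets, even if there is only one covariate.

2. For almost every model with at least three regimes and three risky assets, we prove that two holdings identify the whole market, up to scale and an unavoidable repackaging of the undisclosed assets. The number two is optimal.

3. We show that finitely many random contexts suffice, namely one more than the number of model parameters. We also show that identification can fail if the regimes share a covariance matrix or if extra regimes are allowed.

Section 2 puts the portfolio rule in polynomial form and recovers the functions that govern the regime probabilities. Section 3 proves the identification theorems. Section 4 gives examples, and Section 5 concludes. Auxiliary lemmas are proved in the appendix.

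**Notations.** Random variables carry a tilde. We write $[n]=\{1,\dots,n\}$, $e_k$ for the $k$-th unit vector, $\mathbf 1$ for the vector of ones, and $\operatorname{adj}(A)$ for the adjugate of $A$. A *form* is a homogeneous polynomial, and a *binary form* has two variables. A family of polynomials is *coprime* if no nonunit divides all of its members.

## 2 Contextual Portfolio Rules under Gaussian Mixture Models

Let $\tilde r\in\mathbb R^n$ be the returns of $n$ risky assets in excess of cash, and let $\tilde s\in\mathbb R^d$, $d\ge1$, be the side information. A *model* is a GM distribution $\mathbb G$ of $(\tilde r,\tilde s)$ with $K$ components, having weights $p^k>0$, means $\mu^k$ and covariance matrices $\Sigma^k\succ0$. By Wang et al. (2022, Lemma 1), the law of $\tilde r$ given $\tilde s=s$ is

$$
\sum_{k=1}^K p_k(s)\,\mathcal N\big(m_k(s),C_k\big),\qquad p_k(s)=\frac{c_ke^{q_k(s)}}{\sum_jc_je^{q_j(s)}},\qquad m_k(s)=a_k+B_ks. \tag{1}
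$$

Here $B_k=\Sigma^k_{rs}(\Sigma^k_{ss})^{-1}$, $a_k=\mu^k_r-B_k\mu^k_s$ and $C_k=\Sigma^k_{rr}-B_k\Sigma^k_{sr}$. The constant $c_k>0$ and the quadratic polynomial $q_k$ are defined by $c_ke^{q_k(s)}=p^k\mathcal N(s|\mu^k_s,\Sigma^k_{ss})$ and $q_k(0)=0$. We call $q_k$ the *gate* of regime $k$. The change of parameters to $(p^k,q_k,a_k,B_k,C_k)_k$ is a diffeomorphism, so "almost every model" means the same in both parametrizations.

Let $\mu(s)$ and $\Omega(s)$ be the mean and covariance matrix of (1). An investor with risk aversion $\eta(s)>0$ minimizes $-w^\top\mu(s)+\eta(s)\,w^\top\Omega(s)w$, so she holds

$$
w(s)=\frac1{2\eta(s)}\,\Omega(s)^{-1}\mu(s) \tag{2}
$$

and keeps the remainder in cash. The experiments of Wang et al. (2022) optimize over a simplex that includes a risk-free asset. Formula (2) applies to that setting wherever cash is held, after the unheld assets are deleted from the model.

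We assume nothing about the function $\eta$. By two-fund separation (Tobin, 1958), formula (2) therefore covers every rule that selects a nonzero efficient portfolio, including volatility targeting.

An observer sees $w_i(s)$ for the assets $i$ in a set $O$ and the contexts $s$ in a set $\mathcal U\subset\mathbb R^d$ of positive Lebesgue measure. A *rival* is a model $\mathbb G'$ with a risk aversion $\eta'$ such that $w'_i(s)=w_i(s)$ for all $i\in O$ and $s\in\mathcal U$. Primes mark the rival's quantities. We impose no genericity condition on rivals.

We first separate the two roles of the context. Let $x=(x_1,\dots,x_K)$ stand for the unnormalized regime probabilities, and let $t$ stand for the argument of the means. Define

$$
N=\sum_kx_km_k(t),\qquad S=\sum_kx_k\big(C_k+m_k(t)m_k(t)^\top\big),\qquad Y=\operatorname{adj}(S)N,\qquad \tau=\det S.
$$

Then $SY=\tau N$. Up to sign, $Y_1,\dots,Y_n,\tau$ are the maximal minors of the $n\times(n+1)$ matrix $[S\mid N]$. They are polynomials in $(x,t)$ and forms of degree $n$ in $x$. *On the edge* $\{k,l\}$ means that every $x_j$ other than $x_k$ and $x_l$ is set to zero.

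**Lemma 1** (Polynomial Form of the Rule). *The following statements hold for every model.*

*(a) The portfolio $w(s)$ is a positive multiple of $y(s):=Y(c_1e^{q_1(s)},\dots,c_Ke^{q_K(s)},s)$.*

*(b) The vector $Y(e_k,t)$ equals $\operatorname{adj}(C_k)m_k(t)$, so it is affine in $t$.*

*(c) Put $f_k=\tau-m_k^\top Y$ and $C(x)=\sum_jx_jC_j$. On the edge $\{k,l\}$,*

$$
f_k=\det\big(C(x)+x_lm_l(m_l-m_k)^\top\big),\qquad C(x)Y=x_kf_km_k+x_lf_lm_l. \tag{3}
$$

*Hence, on an edge, $f_k$ and $Y$ have degrees at most two and three in $t$, respectively.*

*(d) Replacing $\tilde r$ by $T^\top\tilde r$, with $T$ invertible, replaces $w$ by $T^{-1}w$ and $Y$ by $\det(T)^2T^{-1}Y$.*

*Proof of Lemma 1.* At $x=p(s)$ and $t=s$ we have $N=\mu$ and $S=\Omega+\mu\mu^\top$. Thus $S^{-1}N=\Omega^{-1}\mu/(1+\mu^\top\Omega^{-1}\mu)$, and (a) follows by homogeneity.

By Cramer's rule, $Y_i(e_k,t)$ is the determinant of $C_k+m_km_k^\top$ with column $i$ replaced by $m_k$. Subtracting multiples of that column from the others gives (b).

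For (c), the matrix determinant lemma gives $f_k=\det(S-Nm_k^\top)$, which is the first formula. The second is a rearrangement of $SY=\tau N$. Since $C(x)$ is free of $t$ and its perturbation in (3) has rank one, the degree bounds follow.

Part (d) holds because $S$ and $N$ become $T^\top ST$ and $T^\top N$. □

Call $O$ *informative* if the polynomials $Y_i$, $i\in O$, have two properties. First, they have no common factor of positive degree in $x$. Second, the monomials in $x$ that occur in them include every $x_k^n$ and, for every $k\ge2$, two monomials whose ratio is $x_k/x_1$.

**Lemma 2** (Recovery of the Gates). *Let $K\ge2$, let $q_2-q_1,\dots,q_K-q_1$ be linearly independent over $\mathbb Q$, and let $O$ be informative. Consider a rival with $K'\le K$ regimes and $n'\le n$ assets. Then $K'=K$ and $n'=n$. After relabeling the rival's regimes, $q'_k-q_k$ does not depend on $k$, and*

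$$
Y'_i(\kappa_1x_1,\dots,\kappa_Kx_K,t)=h(t)\,Y_i(x,t)\qquad\forall i\in O, \tag{4}
$$

*where $\kappa_k=c'_k/c_k$ and $h$ is a nonzero rational function.*

*Proof of Lemma 2.* Let $\mathbb F$ be the field of real rational functions of the context. The functions $e^q$, for distinct polynomials $q$ without constant term, are linearly independent over $\mathbb F$. Indeed, along a generic ray one term of a nontrivial combination dominates the others.

For a finitely generated additive group $\Gamma$ of such polynomials, the span $\mathbb F[\Gamma]$ of $\{e^q:q\in\Gamma\}$ is therefore a Laurent polynomial ring. It has unique factorization, and its units are the nonzero single terms. A coprime family remains coprime when $\Gamma$ is enlarged. To see this, note that the larger ring is a free module over the smaller. By going-down, a prime of height one contracts to a prime that is zero or principal.

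By homogeneity, we may normalize $q_1=q'_1=0$. Let $\Gamma$ and $\Gamma'$ be generated by the gates of the two models. Since $q_2,\dots,q_K$ are independent, the $y_i$, $i\in O$, are just the dehomogenized $Y_i$ in rescaled variables. They are thus coprime in $\mathbb F[\Gamma]$. Lemma 1(a) and analyticity give

$$
y_iy'_j\equiv y_jy'_i\quad\forall i,j\in O,\qquad (y'_i)_{i\in O}\not\equiv0. \tag{5}
$$

Let $z_i$ be $y'_i$ divided by the greatest common divisor of $(y'_i)_{i\in O}$ in $\mathbb F[\Gamma']$. In $\mathbb F[\Gamma+\Gamma']$, the families $(y_i)$ and $(z_i)$ are coprime and proportional. Hence $z_i=\rho e^\gamma y_i$ for a unit $\rho e^\gamma$.

It follows that all differences of exponents occurring in $(y_i)$ lie in $\Gamma'$. These differences include $q_2,\dots,q_K$. As $\Gamma'$ has $K'-1\le K-1$ generators, we obtain $K'=K$, and $q'_2,\dots,q'_K$ form a basis of $\Gamma'$.

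We may now take the $z_i$ to be the dehomogenizations of the forms $Y'_i$ divided by their greatest common divisor. These quotients have some degree $\nu\le n'\le n$. For each $k$, the exponent $\gamma+nq_k$ occurs in $(z_i)$. It corresponds to a monomial with exponent vector $\alpha_k\in\mathbb Z_+^K$, whose entries sum to $\nu$.

The vectors $\alpha_k$ are distinct, and they are congruent modulo $n$ because $q_k-q_l\in\Gamma'$. For $l\ne k$, some entry of $\alpha_k$ therefore exceeds the same entry of $\alpha_l$ by at least $n$. This forces $\nu=n'=n$ and, after relabeling, $\alpha_k=ne_k$. Thus $q'_k=q_k+\gamma/n$ for every $k$.

Now (5) is a polynomial identity in $(x,t)$. The $Y_i$ are coprime in $\mathbb F[x]$ and have the same degree as the $Y'_i$, which yields (4). □

## 3 Identification of Beliefs and Risk Aversion

We impose the following conditions on the true model.

**Assumption 1.** *We have $K\ge2$ and $n\ge3$, and:*

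*(i) the polynomials $q_2-q_1,\dots,q_K-q_1$ are linearly independent over $\mathbb Q$.*

*Moreover, for every $k\ge2$:*

*(ii) for some $t$, the binary forms $f_1$ and $f_k$ on the edge $\{1,k\}$ have no common zero in $\mathbb C^2\setminus\{0\}$;*

*(iii) for every $v\neq0$, there is a $t$ at which $v$, $m_1(t)$ and $m_k(t)$ are linearly independent;*

*(iv) for every eigenvector $v$ of $C_1^{-1}C_k$, the affine functions $v^\top m_1$ and $v^\top m_k$ are linearly independent.*

By (3), condition (ii) says that two matrix pencils have no common eigenvalue. Condition (iii) says that the plane spanned by the two regime means turns with the context and contains no fixed line. Lemma 6 shows that almost every model satisfies the assumption.

The next lemma contains the main mechanism. At a fixed $t$, the dependence of $Y$ on $x$ leaves an ambiguity confined to the plane spanned by two regime means. The covariance matrices do not depend on $t$, while that plane does.

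**Lemma 3** (Rigidity). *Let $\mathbb G$ satisfy Assumption 1. Let $\mathbb G'$ have $K$ regimes and $n$ assets, and suppose that (4) holds for $O=[n]$, with positive $\kappa_k$ and nonzero rational $h$. Then $\kappa_1=\dots=\kappa_K$, and there is a constant $\lambda\ne0$ such that $m'_k=\lambda m_k$ and $C'_k=\lambda^2C_k$ for all $k$.*

*Proof of Lemma 3.* It suffices to treat each edge $\{1,k\}$, because $m'_1=\lambda m_1$ forces the same $\lambda$ on all of them. We take $k=2$ and evaluate the rival's polynomials at $(\kappa_1x_1,\kappa_2x_2)$. Let $\mathcal T$ be the dense set of $t$ at which $h(t)$ is finite and nonzero, $m_1(t)$ and $m_2(t)$ are independent, and $f_1$ and $f_2$ have no common zero.

Fix $t\in\mathcal T$. By Lemma 5, the forms $Y_1,\dots,Y_n,\tau$ are coprime and form a basis of the binary forms of degree $n$. Write $\tau'/h=\lambda\tau+u^\top Y$, with $\lambda\in\mathbb R$ and $u\in\mathbb R^n$. The identity $S'Y'=\tau'N'$ becomes

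$$
(S'-N'u^\top)Y=\lambda\tau N'.
$$

By Lemma 4, there is a real matrix $L$ with $[S'-N'u^\top\mid\lambda N']=L[S\mid N]$. So far $\lambda$, $u$ and $L$ may depend on $t$. Put $g_k=\lambda m_k+u-m'_k$. Comparing coefficients of $x_k$ gives

$$
Lm_k=\lambda\kappa_km'_k,\qquad \kappa_kC'_k=LC_k+\kappa_km'_kg_k^\top,\qquad k=1,2. \tag{6}
$$

If $\lambda=0$, then $L$ annihilates $m_1$ and $m_2$ and has rank at most $n-2$. The second equation would make $C'_k$ singular. Hence $\lambda\ne0$, and

$$
\kappa_kC'_k=L\big(C_k+m_kg_k^\top/\lambda\big).
$$

Thus $L$ is invertible, and

$$
L^{-1}=E_k+m_k\zeta_k^\top,\qquad E_k=C_k(\kappa_kC'_k)^{-1},\qquad \zeta_k=(\lambda\kappa_kC'_k)^{-1}g_k.
$$

The matrix $E_1-E_2=m_2\zeta_2^\top-m_1\zeta_1^\top$ does not depend on $t$. Its columns lie in the span of $m_1(t)$ and $m_2(t)$ for every $t\in\mathcal T$. By (iii) and the density of $\mathcal T$, it is zero. Independence of $m_1$ and $m_2$ then gives $\zeta_1=\zeta_2=0$. Consequently $L$ is constant, $g_1=g_2=0$, and $\kappa_kC'_k=LC_k$.

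Next, $m_1(t)/\lambda(t)=\kappa_1L^{-1}m'_1(t)$ is affine in $t$. By (iii), two coordinates of $m_1$ are linearly independent affine functions. They are coprime, so $1/\lambda$ is a polynomial. One of them has degree one, so $\lambda$ is constant. From $g_1=g_2$ and (6), we get the identity

$$
(\lambda^2I-L/\kappa_1)\,m_1=(\lambda^2I-L/\kappa_2)\,m_2. \tag{7}
$$

Both $LC_1$ and $LC_2$ are symmetric. Therefore $L^\top=\kappa_1C_1^{-1}C'_1$ commutes with $C_1^{-1}C_2$. Both matrices are diagonalizable over $\mathbb R$, so they have a common eigenbasis. Let $v$ belong to it, with $L^\top v=\theta v$. Multiplying (7) by $v^\top$ and using (iv) gives $\theta=\lambda^2\kappa_1=\lambda^2\kappa_2$. Hence $\kappa_1=\kappa_2$ and $L=\lambda^2\kappa_1I$, and (6) gives the claim. □

**Theorem 1** (Identification from All Holdings). *Let $\mathbb G$ satisfy Assumption 1, and let $O=[n]$. Every rival with the same $n$ assets and at most $K$ regimes has exactly $K$ regimes. After relabeling them, there is a constant $\lambda>0$ such that*

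$$
p'_k\equiv p_k,\qquad m'_k\equiv\lambda m_k,\qquad C'_k=\lambda^2C_k\qquad\forall k\in[K],
$$

*and $\eta'=\eta/\lambda$ almost everywhere on $\mathcal U$.*

*Proof of Theorem 1.* The set $[n]$ is informative by Lemma 5. Lemmas 2 and 3 give the displayed identities with some $\lambda\neq0$. By (2), $w'=\eta w/(\lambda\eta')$. Since $w'=w\ne0$ almost everywhere on $\mathcal U$, we have $\lambda\eta'=\eta$ there. In particular, $\lambda>0$. □

The scale $\lambda$ cannot be identified, since every such rescaling produces a rival.

We turn to partial disclosure. The observer now sees two positions and does not know how many other assets are held. Recombining the undisclosed assets leaves the two positions unchanged. So does adding a fixed basket of undisclosed assets to either disclosed asset. We show that these are the only new ambiguities.

**Assumption 2.** *The entries of all $a_k$ and $B_k$, together with the upper triangular entries of all $C_k$, are algebraically independent over $\mathbb Q$.*

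**Theorem 2** (Identification from Two Holdings). *Let $K\ge3$ and $n\ge3$, and let $\mathbb G$ satisfy Assumptions 1 and 2, as almost every model does. Let $O=\{1,2\}$. Every rival with $K'\le K$ and $2\le n'\le n$ has $K'=K$ and $n'=n$. Moreover, there are a constant $\lambda>0$ and an invertible matrix $T$ with first two rows $e_1^\top$ and $e_2^\top$ such that, after relabeling the regimes,*

$$
p'_k\equiv p_k,\qquad T^\top m'_k\equiv\lambda m_k,\qquad T^\top C'_kT=\lambda^2C_k\qquad\forall k\in[K].
$$

*Almost everywhere on $\mathcal U$, we have $w'=Tw$ and $\eta'=\eta/\lambda$.*

In particular, the two holdings determine the investor's conditional Sharpe ratio at every context. They also determine, up to the scale $\lambda$, the law she assigns to her total excess return at almost every observed context.

The proof uses the following unmixedness theorem (Eagon and Northcott, 1962; Eisenbud, 1995, Chapter 18 and Section 20.4). *If the maximal minors of an $n\times(n+1)$ matrix over a polynomial ring over a field are coprime and generate a proper ideal, then every associated prime of that ideal has height two.*

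*Proof of Theorem 2.* By Lemma 7, the set $\{1,2\}$ is informative. Lemma 2 gives $K'=K$, $n'=n$ and (4) for $i=1,2$. We evaluate the rival's polynomials at $(\kappa_1x_1,\dots,\kappa_Kx_K)$ throughout.

Lemma 7 also shows that $Y_1$ and $Y_2$ are coprime in $\mathbb C[x,t]$, so $h$ is a polynomial. At $x=e_1$, the $Y'_i$ are affine in $t$, while at least one of $Y_1,Y_2$ is nonconstant. Hence $h$ is constant.

Let $\mathcal I$ and $\mathcal I'$ be the ideals of $\mathbb C[x,t]$ generated by the maximal minors of $[S\mid N]$ and $[S'\mid N']$. Both contain $Y_1$ and $Y_2$. By unmixedness, every associated prime of $\mathcal I'$ has height two. By Lemma 8, the ideal $\mathcal I$ is prime of height two.

Let $H$ be the $n\times(n-1)$ matrix obtained from $[S\mid N]$ by deleting its first two columns. The identity $SY=\tau N$ reads

$$
H\,(Y_3,\dots,Y_n,-\tau)^\top=-Y_1Se_1-Y_2Se_2.
$$

Since $Y_1\ne0$, the matrix $H$ has a nonzero maximal minor $\psi$. Cramer's rule gives

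$$
\psi\,\mathcal I\subset(Y_1,Y_2)\subset\mathcal I'.
$$

The form $\psi$ has degree $n-1$ in $x$, whereas $\mathcal I'$ is generated in degree $n$. Thus $\psi\notin\mathcal I'$. So $\mathcal I$ annihilates a nonzero element of $\mathbb C[x,t]/\mathcal I'$ and is contained in an associated prime of $\mathcal I'$. Both primes have height two, so they coincide. We conclude that $\mathcal I'\subset\mathcal I$.

Taking the terms of degree $n$ in $x$ and then real parts, we obtain

$$
Y'_i=u_i(t)^\top Y+\omega_i(t)\,\tau\qquad\forall i\in[n],
$$

with real polynomials $u_i$ and $\omega_i$. By Lemma 1, each $Y'_i$ has degree at most three in $t$ on the edge $\{1,2\}$, and is affine in $t$ at $e_1$ and $e_2$. Lemma 9 then shows that $u_i$ is constant and $\omega_i=0$.

Hence $Y'=hTY$ for a constant matrix $T$ with first rows $e_1^\top$ and $e_2^\top$. The rival's maximal minors are coprime, so they are linearly independent by Lemma 4. Thus $T$ is invertible.

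Now replace the rival's returns by $T^\top\tilde r'$. By Lemma 1(d), the resulting model has polynomial vector $\det(T)^2hY$. Lemma 3 gives the displayed identities with some $\lambda\ne0$. It follows that $w'=\eta\,Tw/(\lambda\eta')$. Comparing the first two coordinates on $\mathcal U$ gives $\lambda\eta'=\eta$ almost everywhere, which completes the proof. □

Finitely many observations are enough. The following dimension count adapts an argument of Sontag (2002).

**Corollary 1** (Finitely Many Contexts). *Let $D=K(n+d+1)(n+d+2)/2$, and draw $s_1,\dots,s_D$ independently from a density on $\mathbb R^d$. With probability one, Theorems 1 and 2 remain true for $\mathcal U=\{s_1,\dots,s_D\}$, simultaneously for all rivals. The conclusions about $\eta'$ and $w'$ then hold at every sampled context.*

*Proof of Corollary 1.* Fix one of the finitely many pairs $(n',K')$. The rival's parameter vector $\vartheta'$ ranges over an open set of dimension $D'\le D-1$. The function

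$$
R(\vartheta',s)=\sum_{i,j\in O}\big(y_i(s)y'_j(s)-y_j(s)y'_i(s)\big)^2
$$

is analytic. Suppose that $R(\vartheta',\cdot)$ vanishes at every $s_l$ without vanishing identically. For each $l$, some partial derivative of $R$ in $s$ then vanishes at $(\vartheta',s_l)$ and has a nonzero gradient in $s$ there.

Hence $(\vartheta',s_1,\dots,s_D)$ lies on one of countably many manifolds of dimension $D'+dD-D<dD$. Their projections to $\mathbb R^{dD}$ are null sets. Almost surely, the observed holdings are also nonzero at every $s_l$. Thus every rival satisfies (5). Apart from their final comparison of $w'$ and $w$, the proofs of the theorems use $\mathcal U$ only through (5). □

## 4 Examples and Limits of Identification

**An identified market:** Let $n=3$, $d=1$ and $K=2$, with any two distinct gates and

$$
C_1=I,\qquad C_2=\operatorname{diag}(1,2,3),\qquad m_1(s)=(1,s,1)^\top,\qquad m_2(s)=(s,1,1+s)^\top.
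$$

Conditions (i) and (iv) are immediate. The cross product $m_1\times m_2=(s^2+s-1,\,-1,\,1-s^2)^\top$ has linearly independent entries, which gives (iii). At $t=-1$ and $x=(z,1)$, formula (3) gives

$$
f_1=(z+3)(z^2+7z+8),\qquad f_2=6z^3+27z^2+31z+6.
$$

These polynomials are coprime, and $f_1=1$ at $x=(1,0)$, so (ii) holds. At $s=1$, the matrix $\Omega$ is diagonal and all holdings are positive. For large $\eta$, the holdings of a long-only investor on any short interval around $1$ therefore identify this market up to scale.

**A common covariance matrix:** If $K=1$, choose any $C'\succ0$ and set $m'=C'C_1^{-1}m_1$. This gives a rival, so the holdings say nothing about risk. More generally, suppose that all $C_k$ equal $C$ and that $n>K(d+1)$. By (2), the vector $Cw(s)$ always lies in the span of the $a_k$ and the columns of the $B_k$. Some $v\ne0$ is therefore orthogonal to every $w(s)$, and replacing $C$ by $C+vv^\top$ gives a rival.

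**One holding:** Any model whose demand for asset 1 has the observed sign on $\mathcal U$ reproduces $w_1$ after a suitable choice of $\eta'$. The number of holdings in Theorem 2 is thus optimal.

**Larger rivals:** Adding an independent asset with zero mean changes no holding, so the bound $n'\le n$ is needed. Splitting a regime into equal halves with covariance matrices $C_k/2$ and $3C_k/2$ preserves $\mu$ and $\Omega$. Thus $K'\le K$ cannot be relaxed to $K'\le K+1$.

With $2K$ regimes, even the moments are lost. Multiply the returns by a conditionally independent factor $\tilde\chi\in\{1,2\}$ whose log-odds are a nonconstant affine function of $s$. The result again has the form (1). Its first and second moments are the original ones multiplied by $\mathbb E[\tilde\chi\mid s]$ and $\mathbb E[\tilde\chi^2\mid s]$. The direction of the portfolio is unchanged, so a suitable $\eta'$ makes it a rival. Its mean is not a constant multiple of $\mu$.

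## 5 Conclusion

We have shown that a contextual portfolio rule almost always determines the smallest regime model that generates it, up to scale, even when risk aversion varies arbitrarily. With three or more regimes, two coordinates of the rule suffice, up to repackaging of the other assets. These are exact identification results. They provide neither an efficient algorithm nor error bounds for noisy holdings, and recovery may be badly conditioned. We have not settled markets with exactly two risky assets, partial disclosure with exactly two regimes, or investors who hold no cash. It also remains open whether the ambiguity radii of the robust model of Wang et al. (2022) can be recovered from its holdings.

## Appendix A: Proofs of Auxiliary Results

The first lemma is an elementary part of the Hilbert–Burch theorem.

**Lemma 4.** *Let $A$ be an $n\times(n+1)$ matrix of linear forms over a field. Let $v$ be its vector of signed maximal minors, so that $Av=0$, and suppose that the entries of $v$ are coprime. Then they are linearly independent. Moreover, every row $\ell$ of linear forms with $\ell v=0$ is a constant combination of the rows of $A$.*

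*Proof of Lemma 4.* Let $\ell$ be a row of forms of degree $j\in\{0,1\}$ with $\ell v=0$. Since $A$ has rank $n$, we have $\ell=\rho^\top A$ for a unique vector $\rho$ of rational functions, homogeneous of degree $j-1$. By Cramer's rule, $v_i\rho$ is polynomial for every $i$. Coprimality makes $\rho$ polynomial. Hence $\rho=0$ if $j=0$, and $\rho$ is constant if $j=1$. □

**Lemma 5.** *Let Assumption 1 hold, and consider an edge $\{1,k\}$. For $t$ outside a proper algebraic set, $m_1(t)$ and $m_k(t)$ are independent and $f_1$ and $f_k$ have no common zero. At every $t$ with these two properties, $Y_1,\dots,Y_n,\tau$ form a basis of the binary forms of degree $n$, and $Y_1,\dots,Y_n$ have no common zero in $\mathbb C^2\setminus\{0\}$. Moreover, $[n]$ is informative.*

*Proof of Lemma 5.* The first statement follows from (ii) and (iii), since both properties are expressed by nonvanishing polynomials. Fix such a $t$. If $Y(x)=0$ with $x\ne0$, then $\tau N=0$ and $N\ne0$. Thus $\tau=0$ and $f_1=f_k=0$, a contradiction. Lemma 4 now shows that the $n+1$ minors are independent, so they form a basis.

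A common factor of $Y_1,\dots,Y_n$ of positive degree in $x$ is a form in $x$. It would produce a common zero on the edge, which is impossible. Every $x_k^n$ occurs by Lemma 1(b). Finally, $n$ independent binary forms of degree $n$ involve at least $n$ of the $n+1$ monomials. As $n\ge3$, two of these are consecutive. □

**Lemma 6.** *For $K\ge2$ and $n\ge3$, almost every model satisfies Assumptions 1 and 2.*

*Proof of Lemma 6.* Condition (i) and Assumption 2 exclude countably many null sets.

For (ii), it suffices to show that the resultant of $f_1$ and $f_k$ at $t=0$ is a nonzero polynomial in the parameters. Take $C_1=I$, $C_k=\operatorname{diag}(1,\dots,n)$, $a_1=0$ and $a_k=\mathbf 1$. With $\ell_j=x_1+jx_k$, formula (3) gives

$$
f_k=\prod_j\ell_j,\qquad f_1=f_k+x_k\sum_j\prod_{i\ne j}\ell_i.
$$

These forms have no common zero.

Condition (iii) says that the linear map from $v$ to the polynomial $v\wedge m_1(t)\wedge m_k(t)$ is injective. This is a rank condition, so one example suffices. For $m_1=e_1+t_1e_2$ and $m_k=e_2+t_1e_3$,

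$$
m_1\wedge m_k=e_1\wedge e_2+t_1\,e_1\wedge e_3+t_1^2\,e_2\wedge e_3.
$$

A vector in the kernel lies in all three coordinate planes and is zero.

For (iv), the matrix $C_1^{-1}C_k$ almost always has $n$ distinct eigenvalues. For each of its $n$ eigendirections, the condition fails only on a null set of means. □

**Lemma 7.** *Under Assumptions 1 and 2, the set $\{1,2\}$ is informative, $Y_1$ and $Y_2$ are coprime in $\mathbb C[x,t]$, and the affine functions $Y_1(e_1,\cdot)$ and $Y_2(e_1,\cdot)$ are linearly independent.*

*Proof of Lemma 7.* Consider three properties:

- The resultant of $Y_1$ and $Y_2$ on the edge $\{1,2\}$ is not identically zero in $t$.
- The polynomial $Y_1$ contains the monomials required of an informative set.
- The functions $Y_1(e_1,\cdot)$ and $Y_2(e_1,\cdot)$ are independent.

By Lemma 1(d), a generic change of assets replaces $Y_1$ and $Y_2$ by generic combinations of all the $Y_i$. After such a change, the first two properties hold by Lemma 5. The third holds by Lemma 1(b) and (iii). Each property is thus certified by the nonvanishing of polynomials in $(a_k,B_k,C_k)_k$ that have integer coefficients and are not identically zero. By Assumption 2, all three hold for $\mathbb G$ itself.

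The first property excludes common factors of positive degree in $x$. The third excludes nonconstant common factors that depend only on $t$. □

**Lemma 8.** *Let $K\ge3$. Under Assumptions 1 and 2, the ideal $\mathcal I=(Y_1,\dots,Y_n,\tau)\subset\mathbb C[x,t]$ is prime of height two.*

*Proof of Lemma 8.* By Lemma 7 and unmixedness, all associated primes of $\mathcal I$ have height two. Since $K\ge3$, no component of its zero set lies in $\{x=0\}$. It suffices to show that its zero set $V$ in $\mathbb P^{K-1}\times\mathbb C^d$ is irreducible and that $\mathcal I$ is locally prime at one of its zeros. The set $V$ is nonempty and has pure dimension $K+d-3$. We use the fiber product argument familiar from Bertini theorems (Jouanolou, 1983).

*Step 1: two irreducible families.* Let $\vartheta=(a_k,B_k,C_k)_k$ range over all complex values with $C_k$ symmetric, and let $V_\vartheta$ be the corresponding zero set. A point $(x,t)$ lies in $V_\vartheta$ exactly when some $v\in\mathbb P^{n-1}$ satisfies

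$$
v^\top N(x,t)=0,\qquad S(x,t)v=0. \tag{8}
$$

Let $\mathcal V$ consist of all $\vartheta$ together with a point of $V_\vartheta$. Let $\mathcal V_2$ consist of all $\vartheta$ together with two points $(x,t),(\bar x,\bar t)\in V_\vartheta$ such that $x\ne\bar x$.

For fixed $(x,t,v)$, the first equation in (8) is one nontrivial linear condition on the means. Given the means, the second consists of $n$ independent affine conditions on the $C_k$, since $C\mapsto Cv$ maps the symmetric matrices onto $\mathbb C^n$.

For two points with $x\ne\bar x$, the two sets of conditions are independent. Indeed, the pairs $(\sum x_ka_k,\sum\bar x_ka_k)$ and $(C(x),C(\bar x))$ take arbitrary values. Thus $\mathcal V$ and $\mathcal V_2$ are images of iterated affine bundles over irreducible bases. Both are irreducible, and both are defined over $\mathbb Q$.

*Step 2: $x$ is nonconstant on every component of $V$.* Otherwise, counting dimensions shows that $K=3$ and that the component is $\{x\}\times\mathbb C^d$. Then (8) has a solution $v$ at $t=0$ and a solution $\bar v$ at $t=e_1$. For fixed $(x,v,\bar v)$, this imposes two independent conditions on the means.

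If $v\ne\bar v$, the map $C\mapsto(Cv,C\bar v)$ has rank $2n-1$. The admissible $\vartheta$ then have codimension at least $2n+1$, while $(x,v,\bar v)$ ranges over dimension $2n$. If $v=\bar v$, these numbers are $n+2$ and $n+1$. In both cases, the possible $\vartheta$ lie in a proper algebraic set defined over $\mathbb Q$. Assumption 2 excludes this.

*Step 3: irreducibility.* Now let $\vartheta$ be the true parameter vector. By Assumption 2, the fiber of $\mathcal V_2$ over $\vartheta$ is its generic fiber. It is therefore irreducible over $\mathbb Q(\vartheta)$. By Step 2, it is dense in $V\times V$.

Let $V^1,\dots,V^J$ be the components of $V$. The absolute Galois group of $\mathbb Q(\vartheta)$ must act transitively on the products $V^i\times V^j$. It also preserves the set of products with $i=j$. Hence $J=1$, and $\mathcal I$ is primary.

*Step 4: reducedness.* Choose complex parameters for which, at $t=0$,

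$$
S=\operatorname{diag}(x_2,x_1,\dots,x_1),\qquad N=x_3e_1.
$$

Then $x=e_1$ gives a point of $\mathcal V$. At this point, $\tau=x_2x_1^{n-1}$ and $Y_1=x_3x_1^{n-1}$ have independent differentials in $x$.

This independence therefore holds on a dense open subset of $\mathcal V$ defined over $\mathbb Q$. That subset meets the generic fiber $V$. At a point of the intersection, $\tau$ and $Y_1$ generate a prime of height two in the local ring. This prime is contained in the localization of $\mathcal I$, which is proper and also has height two, so the two coincide. A primary ideal with a prime localization is prime. □

**Lemma 9.** *Let Assumptions 1 and 2 hold, and let $P=u(t)^\top Y+\omega(t)\tau$ with real polynomial coefficients. Suppose that $P$ has degree at most three in $t$ on the edge $\{1,2\}$, and is affine in $t$ at $x=e_1$ and $x=e_2$. Then $u$ is constant and $\omega=0$.*

*Proof of Lemma 9.* We work on the edge. Choose $t_0$ at which $Y_1,\dots,Y_n,\tau$ are independent, as in Lemma 5, and restrict to a line $t=t_0+z\xi$. Put $b_k=B_k\xi$ and $\beta=b_2-b_1$. Let $Y^*$ be the coefficient of $z^3$ in $Y$, and let $f_k^*$ be the coefficient of $z^2$ in $f_k$. The definition of $f_k$ gives

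$$
(m_2-m_1)^\top Y-f_1+f_2=0, \tag{9}
$$

and hence $\beta^\top Y^*=0$.

We claim that the following two conditions hold for a dense set of directions $\xi$:

- (A) The entries of $Y^*$ span a space of dimension $n-1$.
- (B) We have $\beta^\top C_k^{-1}b_k\ne0$ for $k=1,2$.

By Assumption 2, it suffices to give one example of $(C_1,C_2,b_1,b_2)$. Take $C_1=I$, $C_2=\operatorname{diag}(1,\dots,n)$, $b_1=e_1$ and $\beta=\mathbf 1$. Then (B) is clear. For $j\ge2$, formula (3) gives

$$
Y_j^*=-x_1x_2\prod_{i\ne1,j}(x_1+ix_2).
$$

These $n-1$ forms are independent, which proves (A).

Fix such a direction $\xi$. At $x=e_1$, the vector $Y$ is affine in $z$ and $f_1$ is constant. By (3) and (B), the polynomial $f_2$ has degree exactly two there. At $x=e_2$, the same holds with $f_1$ and $f_2$ exchanged.

Since $\tau=f_1+m_1^\top Y$, we can write

$$
P=\hat u^\top Y+\phi_1f_1+\phi_2f_2
$$

with coefficients polynomial in $z$. Let $\nu=\max\{\deg\hat u+3,\ \deg\phi_1+2,\ \deg\phi_2+2\}$.

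Suppose that $\nu>3$. The coefficient of $z^\nu$ in $P$ vanishes, so

$$
(\hat u^*)^\top Y^*+\phi_1^*f_1^*+\phi_2^*f_2^*=0,
$$

where $\hat u^*$ and $\phi_k^*$ are the coefficients of $z^{\nu-3}$ and $z^{\nu-2}$. Evaluating at $e_1$ and $e_2$ gives $\phi_2^*=\phi_1^*=0$. By (A), $\hat u^*=c\beta$ for a scalar $c$. Subtracting $cz^{\nu-4}$ times (9) lowers $\nu$.

Repeating this step, we reach a representation in which $\hat u$ is constant and $\phi_1,\phi_2$ are affine. Since $P$ is affine at $e_1$, we must have $\phi_2=0$. Since it is affine at $e_2$, we also have $\phi_1=0$.

The minors are independent at all but finitely many points of the line. Hence $u=\hat u=u(t_0)$ and $\omega=0$ along it. These lines fill a dense subset of $\mathbb R^d$, and the claim follows. □
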